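# Sliced Kernelized Stein Discrepancy Breaks the Curse of Dimensionality up to the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The max sliced kernelized Stein discrepancy (maxSKSD) was designed to escape the curse of dimensionality, but its existing theory only shows that it separates distinct distributions. We prove that maxSKSD is *polynomially equivalent* to the max-sliced Wasserstein distance, with dimension-free exponents. The target may be any smooth Markov random field with Gaussian tails, bounded degree and bounded total influence, written in an unknown basis. It need not be log-concave. Optimizing the slices is essential: every Stein discrepancy with a fixed kernel loses an exponential factor, even on a Gaussian target. As applications, polynomially many samples suffice to detect an error in any one-dimensional projection, and sliced Stein variational gradient descent with softmax slices fits all such projections with polynomially many particles. For a family of sparse restricted Boltzmann machines, the equivalence holds below the tree uniqueness threshold and fails exponentially above it.

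## 1 Introduction

Kernelized Stein discrepancy (KSD) compares a sample with a distribution known only through its score (Liu et al., 2016; Chwialkowski et al., 2016). It underlies goodness-of-fit (GOF) tests and Stein variational gradient descent (SVGD; Liu & Wang, 2016), both of which deteriorate in high dimensions.

Gong et al. (2021a) proposed to evaluate the kernel on optimized one-dimensional projections. Their discrepancy, maxSKSD, and their particle method, S-SVGD, were robust to the dimension in experiments. Their validity theorem says that maxSKSD vanishes only when the two distributions agree. KSD has the same property, so the central question remained open: *does slicing remove the curse of dimensionality?* A positive answer requires that inverse-polynomially small maxSKSD force closeness in a standard metric, and that no fixed kernel achieve this.

We prove both statements. The results are the following.

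- For Markov random fields with bounded total influence, maxSKSD and the max-sliced Wasserstein distance bound each other polynomially (Theorem 1). The bound covers all projection directions and all distributions with a second moment, including empirical ones. The discrepancy is given neither the graph nor the basis in which the model is sparse.
- No fixed kernel and no fixed collection of slices satisfies such a bound (Theorem 2).
- A maxSKSD test needs only polynomially many samples (Corollary 1.1). S-SVGD with softmax slices needs only polynomially many particles and polynomial flow time (Theorem 3).
- For sparse restricted Boltzmann machines (RBMs), the polynomial guarantee ends at the phase transition (Theorem 4).

## 2 Background

### 2.1 Sliced Kernelized Stein Discrepancy

Let $p$ be a density on $\mathbb R^d$ with score $s=\nabla\log p$, and let $k$ be a kernel on $\mathbb R$ with RKHS $\mathcal H$. For unit vectors $r,g$ and a distribution $q$, put

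$$\phi_{rg}=\mathbb E_q\big[(r\cdot s(x))\,k(g\cdot x,\cdot)+(r\cdot g)\,\partial_1k(g\cdot x,\cdot)\big],$$

$$D_{rg}=\|\phi_{rg}\|_{\mathcal H}=\sup_{\|f\|_{\mathcal H}\le1}\mathbb E_q\big[(r\cdot s(x))f(g\cdot x)+(r\cdot g)f'(g\cdot x)\big].$$

Given an orthonormal basis $O_r$, Gong et al. (2021a) define maxSKSD as

$$SK_{\max}(q,p)=\sum_{r\in O_r}\ \sup_{g\in\mathbb S^{d-1}}D_{rg}^2 .$$

We write $\phi_{jg}$ and $D_{jg}$ when $r$ is the $j$-th coordinate vector.

The corresponding transport metric is the max-sliced Wasserstein distance (Deshpande et al., 2019),

$$\mathrm{MSW}(q,p)=\sup_{g\in\mathbb S^{d-1}}\ \sup_{\mathrm{Lip}(f)\le1}\big|\mathbb E_qf(g\cdot x)-\mathbb E_pf(g\cdot x)\big| .$$

The full Wasserstein distance is not a suitable benchmark, because even exact sampling needs exponentially many points to make it small.

### 2.2 Sliced Stein Variational Gradient Descent

S-SVGD takes $q$ to be the empirical measure of particles $x^1,\dots,x^N$. It moves coordinate $j$ of particle $n$ with velocity $\phi_{jg}(g\cdot x^n)$, where $g$ is chosen to maximize $D_{jg}$.

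## 3 Polynomial Validity of maxSKSD

We first describe the idea. For a Gaussian target, Stein's identity for the plane waves $e^{\mathrm i\zeta\cdot x}$ is a differential equation for the characteristic function along each ray. It can therefore be solved one slice at a time. For other targets the score couples different slices, and solutions of the Stein equation generally depend on all $d$ coordinates.

Three observations overcome this difficulty.

1. A product of plane waves is a plane wave. Consequently the optimal slice controls any analytic function of $m$ coordinates *multiplied by an arbitrary plane wave*, at a cost of $C^m$.
2. Under bounded influence, the Stein equation of a local function can be solved to accuracy $2^{-m}$ by pieces that involve $O(m)$ coordinates each. This remains true after $p$ is multiplied by a plane wave whose frequency has small entries. The differential equation along such rays is thereby restored.
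3. Every other frequency is either a local modification of such a frequency, or one at which both characteristic functions must be small.

### 3.1 Equivalence with the Max-Sliced Wasserstein Distance

The precise assumptions are in Appendix A. In some orthonormal basis,

$$p(x)\propto\exp\Big(-\tfrac12|x|^2-\sum_aW_a(x)\Big),\tag{1}$$

where the factors $W_a$ are analytic and Lipschitz and form a graph of bounded degree. The total influence of the other coordinates on any one coordinate is bounded by a constant, which need not be small. The kernel is of Matérn type.

Throughout, $C$, $c$ and $\gamma$ denote positive constants that depend only on the parameters in the assumptions, and **never on $d$**. We write

$$M=M(q)=d+\mathbb E_q|x|^2 .$$

**Theorem 1 (Polynomial validity).** *Under Assumptions 1–3, there are $C$ and $\gamma\in(0,\frac14]$ such that, for every $q$ with finite second moment and every orthonormal basis $O_r$,*

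$$\mathrm{MSW}(q,p)\le C\,M\;SK_{\max}(q,p)^{\gamma},\qquad SK_{\max}(q,p)\le C\,M^3\;\mathrm{MSW}(q,p)^{\gamma}.$$

For an empirical measure, $M$ is read off the sample. The scores at the sample points thus certify all one-dimensional projections at once. The proof is in Appendix B.

### 3.2 Necessity of Optimal Slices

A Stein discrepancy with a fixed kernel has the form $\|\mathbb E_q\Phi\|$, where $\Phi$ takes values in a Hilbert space and $\mathbb E_p\Phi=0$. This covers KSD with any kernel and bandwidth, even if they are tuned to $p$ and $d$. It also covers sliced discrepancies with fixed or averaged directions.

**Theorem 2 (Fixed kernels).** *Let $p=\mathcal N(0,I_d)$, and suppose $\mathbb E_p\Phi=0$ and $\mathbb E_p\|\Phi\|^2<\infty$. There is a density $q\le2p$ with $M(q)=2d$ such that*

$$\mathrm{MSW}(q,p)\ge\frac1{4\sqrt d},\qquad\|\mathbb E_q\Phi\|^2\le2e^{-d/16}\,\mathbb E_p\|\Phi\|^2 .$$

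The expected squared discrepancy of $N$ exact samples from $p$ is $\mathbb E_p\|\Phi\|^2/N$. So $q$ scores as well as an exact sample of exponential size. For the same $q$, Theorem 1 gives $SK_{\max}(q,p)\ge c\,d^{-C}$.

### 3.3 Applications

**Goodness-of-fit test.** Let $q_N$ be the empirical measure of $N$ independent samples.

**Corollary 1.1 (Polynomial sample size).** *Let Assumptions 1–3 hold, and fix $M_0\ge d$ and $\varepsilon,\alpha\in(0,1)$. If $N\ge(2M_0/\varepsilon\alpha)^C$, there is a threshold on $SK_{\max}(q_N,p)$ that gives a test of level $\alpha$ with power at least $1-\alpha$ against every $q$ satisfying $M(q)\le M_0$ and $\mathrm{MSW}(q,p)\ge\varepsilon$.*

**Particle inference.** An exact maximizer of $D_{jg}$ need not be unique or continuous in the particles. We therefore replace the maximum in S-SVGD by a softmax. With $\sigma$ the uniform measure on $\mathbb S^{d-1}$, the dynamics are

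$$\frac{dx_j^n}{dt}=\int\phi_{jg}(g\cdot x^n)\,\pi_j(dg),\qquad\pi_j(dg)\propto e^{\lambda D_{jg}^2}\,\sigma(dg).\tag{2}$$

This flow is deterministic and runs in the observed coordinates.

**Theorem 3 (Polynomially many particles).** *Let Assumptions 1–3 hold, let $N\ge Cd^2$, and set $\lambda=T=\sqrt N$. Start (2) from independent uniform points of $[-1,1]^d$. Let $q_t$ be the empirical measure of the particles at time $t$. Then*

$$\frac1T\int_0^T\mathbb E\,\mathrm{MSW}(q_t,p)\,dt\le C\,d\,N^{-c}.$$

Hence $\mathrm{poly}(d/\varepsilon)$ particles, observed at one random time, match every projection of $p$ to expected accuracy $\varepsilon$. In particular, their variance cannot collapse in any direction.

## 4 Examples

### 4.1 Restricted Boltzmann Machines

Take a simple graph of maximum degree at most $\Delta$, where $\Delta\ge3$. Place a hidden unit $h_u\in\{\pm1\}$ on each vertex and a visible unit $x_e\in\mathbb R$ on each of the $d$ edges. For a weight $w>0$, let $p$ be the visible marginal of the Gaussian–Bernoulli RBM

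$$p(x,h)\propto\exp\Big(-\tfrac12|x|^2+w\sum_{e=uv}x_e(h_u+h_v)\Big).$$

**Theorem 4 (Sharp threshold).** *Let Assumption 3 hold. The constants below depend only on $\Delta$, $w$ and the kernel.*

1. *If $(\Delta-1)\tanh(w^2)<1$, then Theorem 1, Corollary 1.1 and Theorem 3 hold on every such graph.*
2. *If $(\Delta-1)\tanh(w^2)>1$, there are arbitrarily large $\Delta$-regular graphs and distributions $q$ with*
$$M(q)\le Cd,\qquad\mathrm{MSW}(q,p)\ge c\sqrt d,\qquad SK_{\max}(q,p)\le e^{-cd}.$$

### 4.2 ICA and Dense Factors

The main inequality survives two operations that destroy sparsity. The weighted Fourier norm $\|\cdot\|_*$ is defined in Appendix A.

**Corollary 1.2 (Mixing and dense factors).** *Let $p_0$ and $k$ satisfy Assumptions 1–3. Let $p(x)\propto p_0(Ax)h(x)$, where $h>0$ and $\|A\|,\|A^{-1}\|,\|h\|_*,\|1/h\|_*\le R$. Then*

$$\mathrm{MSW}(q,p)\le C(RM)^C\,SK_{\max}(q,p)^c .$$

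A product measure $p_0$ gives independent component analysis (ICA) models with smooth sources and any polynomially conditioned mixing matrix. One may also take $h=\exp\sum_i\psi_i(g_i\cdot x)$, with $O(\log d)$ arbitrary unit vectors $g_i$ and functions $\psi_i$ bounded in $H^{\ell+1}(\mathbb R)$. Then $R$ remains polynomial in $d$.

## 5 Related Work

**Stein discrepancy.** Gorham & Mackey (2017) showed that suitable KSDs control weak convergence. Later results on Wasserstein control are surveyed by Liu et al. (2026). By Theorem 2, no such result for a fixed kernel can be polynomial in both dimension and accuracy. Gong et al. (2021b) proved that random slices separate distributions, which is a qualitative statement. The closest quantitative work is that of Cui et al. (2024), who obtain dimension-free bounds for *coordinate* marginals of log-concave graphical models. Their bounds involve the score of $q$, so they do not apply to empirical measures.

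**Correlation decay and Fourier methods.** Choosing a separating shell by averaging is an idea of Chen et al. (2025), and our recursion resembles the local sampler of Anand & Jerrum (2022). Lemma 3 is a form of complete analyticity (Dobrushin & Shlosman, 1987). Shao & Shi (2026) use a related shell induction to derive zero-freeness from coupling independence for discrete spins. Differential equations for characteristic functions go back to Tikhomirov (1980). The Fourier norm, and the counting argument behind Theorem 2, follow Barron (1993). The bottleneck used in Theorem 4 is known (Gerschenfeld & Montanari, 2007), and we include a short derivation.

**Particle inference.** Ba et al. (2022) analyze the variance collapse of SVGD. Message passing SVGD (Zhuo et al., 2018; Wang et al., 2018) mitigates it when the graph is known. Banerjee et al. (2025) obtained finite-particle rates from the joint entropy of the particles, and Liu et al. (2027) refined them. These rates are polynomial in $d$ for KSD, but the Wasserstein rates of Banerjee et al. have exponents that deteriorate with $d$. We adapt their entropy argument to slices that depend on the particles.

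## 6 Conclusion

Optimal slicing removes the statistical curse of dimensionality for a broad class of non-Gaussian targets, while no fixed kernel does. For sparse RBMs the guarantee extends up to the phase transition.

The results bound sample size, particle number and flow time. They do not bound the cost of optimizing or integrating over the sphere. We have not optimized the exponents, and the Gaussian kernel is not covered. Targets that are dense in every basis, and the critical case of Theorem 4, remain open.

## A Definitions and Assumptions

**Assumption 1 (Sparse analytic energy).** After an orthogonal change of coordinates, $p$ has the form (1). Each $W_a$ involves at most $\Delta$ coordinates, and each coordinate occurs in at most $\Delta$ factors. Each $W_a$ is real on real arguments and extends holomorphically to $\{|\mathrm{Im}\,z|_\infty<\rho_0\}$, where its first partial derivatives are bounded by $L$.

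Two coordinates are *adjacent* if they share a factor. This graph has maximum degree less than $\Delta^2$. In these coordinates, Assumption 1 and Cauchy's estimate give

$$|s_j(x)+x_j|\le C,\qquad\|\nabla s\|_{\rm op}\le C,\qquad e^{-Cd-|x|^2}\le p(x)\le e^{Cd-|x|^2/3}.\tag{3}$$

In particular, $\mathbb E_pe^{|x|^2/4}\le e^{Cd}$ and $\mathbb E_p|x|^2\le Cd$.

**Definition A.1 (Influence).** For $u\ne v$, let

$$\Psi_{uv}=\sup\int\big|p(x_v\mid x_\Lambda)-p(x_v\mid x'_\Lambda)\big|\,dx_v .$$

The supremum is over sets $\Lambda$ with $u\in\Lambda$ and $v\notin\Lambda$, and over $x_\Lambda,x'_\Lambda$ that differ only at $u$.

**Assumption 2 (Bounded total influence).** In the coordinates of Assumption 1, $\sum_{u\ne v}\Psi_{uv}\le K$ for every $v$. We take $K\ge1$.

This holds for product measures and under Dobrushin's condition. It also holds under strong spatial mixing on graphs of subexponential growth.

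**Assumption 3 (Kernel).** The kernel is translation invariant, and $\mathcal H$ is the Sobolev space $H^\ell(\mathbb R)$ with an equivalent norm, for an integer $\ell\ge4$. The Matérn kernel of order $\ell-\frac12$ is an example.

**Definition A.2 (Plane waves).** Write $e_\eta(x)=e^{\mathrm i\eta\cdot x}$, $\hat q(\eta)=\mathbb E_qe_\eta$ and $\mathcal A_jf=s_jf+\partial_jf$. For $f=\int e_\eta\,\mu(d\eta)$, put $\|f\|_*=\int(1+|\eta|)^\ell\,|\mu|(d\eta)$. Define

$$\delta=\delta(q,p)=\max_j\sup_{\eta\in\mathbb R^d}\frac{|\mathbb E_q\mathcal A_je_\eta|}{(1+|\eta|)^\ell},\qquad\theta=M\delta .$$

The norm $\|\cdot\|_*$ is submultiplicative, and Fubini's theorem gives

$$|\mathbb E_q\mathcal A_jf|\le\delta\,\|f\|_* .\tag{4}$$

Suppose that $f$ depends on $n$ variables, is holomorphic on $\{|\mathrm{Im}\,z_j|<\sigma_j\}$ with $\sigma_j\le1$, and satisfies $|f(z)|\le e^{-|\mathrm{Re}\,z|^2/4}$. Shifting contours bounds its Fourier transform by $C^ne^{-\sum_j\sigma_j|\eta_j|/2}$. Since $1+|\eta|\le\prod_j(1+|\eta_j|)$, we obtain

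$$\|f\|_*\le C^n\prod_j\sigma_j^{-\ell-1}.\tag{5}$$

## B Proof of Theorem 1

Put $S=\sup_{r,g}D_{rg}$. Since $\phi_{rg}$ is linear in $r$, we have $S^2\le SK_{\max}\le dS^2$ for every $O_r$. The quantities $S$, $M$ and MSW are rotation invariant. We may therefore work in the coordinates of Assumption 1.

### B.1 Plane Waves and Tails

**Lemma 1 (Slices control plane waves).** *For any target with $|s(x)|\le R(\sqrt d+|x|)$ and $R\ge1$, we have $\delta\le CRM\,S^{2/3}$.*

*Proof.* Write $\eta=\omega g$ with $\omega\ge0$ and $|g|=1$. For $T\ge1$, let $f(t)=e^{\mathrm i\omega t-t^2/T^2}$. Its real and imaginary parts have $\mathcal H$-norm at most $C\sqrt T(1+\omega)^\ell$. Moreover,

$$|\mathcal A_je_\eta-\mathcal A_j[f(g\cdot x)]|\le\big((|s_j|+\omega)|x|+1\big)/T.$$

Hence $\delta\le C(S\sqrt T+RM/T)$. If $0<S\le1$, take $T=S^{-2/3}$. If $S=0$, let $T\to\infty$. If $S>1$, use the trivial bound $\delta\le CR\sqrt M$. ∎

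**Lemma 2 (Tails of $q$).** *There is a constant $A_0\ge1$ such that, for every integer $m\ge1$ and every set $U$ of at most $m$ coordinates,*

$$q(|x_U|^2>A_0m)\le2e^{-m}+C^m\theta .$$

*Proof.* Put $t=|x_U|^2$, $\epsilon=e^{-m}/M$ and $\psi(t)=(1-e^{-t/(A_0m)})^me^{-\epsilon t}$. We have $t\psi'\le m\psi$, and $x_js_j\le C-x_j^2/2$ by (3). Thus

$$\sum_{j\in U}\mathcal A_j(x_j\psi)=\Big(|U|+\sum_{j\in U}x_js_j\Big)\psi+2t\psi'\le\tfrac12(C_1m-t)\psi,$$

where $C_1\ge1$ does not depend on $A_0$. Set $A_0=2eC_1$.

The function $\psi$ is a combination of Gaussians $e^{-bt}$ with $\epsilon\le b\le2$, whose coefficients have absolute sum $2^m$. The Fourier measure of $e^{-bt}$ is $\mathcal N(0,2bI)$, so $\|x_je^{-bt}\|_*\le Cm^\ell b^{-1/2}$. By (4),

$$\mathbb E_q[(t-C_1m)\psi]\le C^m\theta .$$

The integrand is at least $C_1m2^{-m}e^{-\epsilon t}$ for $t>A_0m$. It is at least $-C_1m(2e)^{-m}$ for $t\le C_1m$, and it is nonnegative in between. Therefore $\mathbb E_q[e^{-\epsilon t};\,t>A_0m]\le e^{-m}+C^m\theta$. Finally, $\mathbb E_q[1-e^{-\epsilon t}]\le\epsilon M=e^{-m}$. ∎

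### B.2 Complex Conditional Distributions

By Assumption 2, each $v$ has a radius $r_v\in\{1,\dots,\lceil4K\rceil\}$ with

$$\sum_{u:\ \mathrm{dist}(u,v)=r_v}\Psi_{uv}\le\tfrac14.\tag{6}$$

Let the constant $m_0$ bound the size of every ball of radius $\lceil4K\rceil$. Put $a_0=1/(8m_0)$, so that $(1+a_0)^{m_0}\le2$. For $v\notin\Lambda$, define the *block* and the *shell*

$$B=\{u\notin\Lambda:\mathrm{dist}(u,v)<r_v\},\qquad\Gamma=\{u\notin\Lambda:\mathrm{dist}(u,v)=r_v\}=\{u_1,\dots,u_n\}.\tag{7}$$

Every factor that meets $B$ involves only coordinates in $B\cup\Gamma\cup\Lambda$.

Let $\rho\le\min(1,\rho_0/2)$ and $\Omega_\Lambda=\{z\in\mathbb C^\Lambda:|\mathrm{Im}\,z|_\infty<\rho\}$. For $z\in\Omega_\Lambda$ and $\xi\in\mathbb C^d$ with $|\xi|_\infty<\rho$, define a complex measure on $\mathbb R^{\Lambda^c}$ by

$$\nu_{\Lambda,z,\xi}(dx)=\exp\Big(-\tfrac12|x|^2-\sum_aW_a(z,x)+\mathrm i\,\xi_{\Lambda^c}\cdot x\Big)dx .$$

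Consider first the case where $\Lambda^c$ is a set $B$ of at most $m_0$ coordinates. Only the sum $W_B$ of the factors that meet $B$ matters after normalization. The real density $p(x_B\mid\mathrm{Re}\,z)$ is at most $Ce^{-|x_B|^2/2+C|x_B|}$. Passing from $(\mathrm{Re}\,z,0)$ to $(z,\xi)$ multiplies its unnormalized weight by $e^{O(\rho(1+|x_B|))}$. We can therefore **fix a small constant $\rho$** such that the following holds.

> **Block estimate.** If $|B|\le m_0$, the normalized complex density on $\mathbb R^B$ exists and is bounded by $Ce^{-|x_B|^2/2+C|x_B|}$. It lies within $a_0/16$ of $p(x_B\mid\mathrm{Re}\,z)$ in $L^1$.

The next lemma extends this to any number of free coordinates.

**Lemma 3 (Complex conditionals).** *For all $\Lambda,z,\xi$ as above, the total mass $Z$ of $\nu=\nu_{\Lambda,z,\xi}$ is nonzero. For each $v\notin\Lambda$, the $x_v$-marginal of $\nu/Z$ lies within $a_0$ of $p(x_v\mid\mathrm{Re}\,z)$ in $L^1$.*

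*Proof.* We use induction on $|\Lambda^c|$. The case $|\Lambda^c|=0$ is trivial. Let $p'=p(\cdot\mid\mathrm{Re}\,z)$, and put

$$\epsilon=\max_{v\notin\Lambda}\|\nu_v-Zp'_v\|_1,\qquad Y=|Z|+\epsilon,$$

where subscripts denote marginals. Fix $v$, and take $B,\Gamma$ from (7).

The marginal $\nu_{u_1}$ has norm at most $Y$. For $j\ge2$, the induction hypothesis shows that the complex conditional of $x_{u_j}$ given $x_{u_1},\dots,x_{u_{j-1}}$ is within $a_0$ of the corresponding conditional of $p'$. Hence every marginal of $\nu$ on an initial segment of $\Gamma$ has norm at most $2Y$.

Let $f(x_v)$ satisfy $|f|\le1$, and put $f_j=\mathbb E_{p'}[f\mid x_{u_1},\dots,x_{u_j}]$. The difference $f_j-f_{j-1}$ has conditional $p'$-mean zero and is bounded by $\Psi_{u_jv}$. We obtain

$$|\nu(f-f_n)|\le2Y\frac{a_0}{16},\qquad\sum_{j\ge2}|\nu(f_j-f_{j-1})|\le2Y\frac{a_0}4,\qquad|\nu(f_1-f_0)|\le\frac\epsilon4 .$$

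The first bound is the block estimate, applied conditionally on $x_\Gamma$. The second uses the induction hypothesis and (6). The third uses the definition of $\epsilon$ and (6). If $\Gamma$ is empty, only the first term occurs.

Since $\nu(f_0)=Z\,\mathbb E_{p'}f$, taking the supremum over $f$ and $v$ gives

$$\epsilon\le\tfrac58a_0(|Z|+\epsilon)+\tfrac14\epsilon .$$

As $a_0\le\frac18$, this implies $\epsilon\le a_0|Z|$.

If $Z=0$, then $\nu_v=0$. But the density of $\nu_v$ is a nonzero exponential times the total mass of a measure with one fewer free coordinate. That mass is nonzero by induction, so $Z\ne0$. ∎

### B.3 The Stein Equation on a Block

From here through the proof of Proposition 2, assume $0<\theta\le1$. The arguments use $\delta$ only through the upper bound (4), so the case $\delta=0$ follows by a limit.

**Lemma 4 (Block identity).** *Let $1\le|B|\le m_0$, let $U$ contain $B$ and its neighbours, and let $0<\tau\le1$. Suppose that $G$ is holomorphic and bounded by $1$ on $\{z\in\Omega_U:|\mathrm{Im}\,z_B|_\infty<\tau\rho\}$, and that*

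$$\int G(x_B,z')\,e^{-|x_B|^2/2-W_B(x_B,z')}\,dx_B=0\quad\text{for all }z'\in\Omega_{U\setminus B}.$$

*Then every $\zeta\in\mathbb R^d$ with $\zeta_B=0$ satisfies*

$$|\mathbb E_q[e_\zeta G]|\le C^{|U|}\tau^{-C}(1+|\zeta|)^\ell\,\theta^c .$$

*Proof.* **Solving the equation.** Label $B=\{1,\dots,b\}$, write $z=(z_B,z')$ and $x=\mathrm{Re}\,z$, and put

$$P(z)=\exp\Big(-\tfrac12\sum_{j\in B}z_j^2-W_B(z)+W_B(0,z')\Big).$$

Then $\log|P|=-|x_B|^2/2+O(1+|x_B|)$.

Define $h_j$ by integrating $PG$ over real values of the variables $j+1,\dots,b$ and multiplying by the standard normal densities of $z_{j+1},\dots,z_b$. Thus $h_b=PG$ and $h_0=0$. The integral of $h_j-h_{j-1}$ in $z_j$ vanishes along the real line. By Cauchy's theorem it vanishes along every horizontal line. Therefore

$$Q_j=\int_{-\infty}^{z_j}(h_j-h_{j-1})=-\int_{z_j}^{\infty}(h_j-h_{j-1})$$

is holomorphic, and $|Q_j|\le Ce^{-|x_B|^2/2+C|x_B|}$. Since $s_j=\partial_jP/P$ for $j\in B$, the functions $f_j=Q_j/P$ satisfy

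$$\sum_{j\in B}\mathcal A_jf_j=G,\qquad|f_j|\le Ce^{C|x_B|}.$$

**Cutting off the solution.** Let $m\ge|U|$ be an integer and $n=\lceil4A_0m\rceil$. Put

$$\chi(z)=e^{-t}\sum_{i=0}^n\frac{t^i}{i!},\qquad t=\sum_{j\in U}z_j^2 .$$

On $\Omega_U$ we have $|\chi|\le e^{-\mathrm{Re}\,t}\,2^ne^{|z|^2/2}\le C^me^{-|x_U|^2/2}$. By (5), $\|\chi f_j\|_*\le C^m\tau^{-C}$. Because $\zeta_B=0$,

$$e_\zeta G=\sum_{j\in B}\mathcal A_j(e_\zeta\chi f_j)+e_\zeta\mathcal R,\qquad\mathcal R=(1-\chi)G-\sum_{j\in B}f_j\,\partial_j\chi .$$

By (4), the $q$-expectation of the first sum is at most $C^m\tau^{-C}(1+|\zeta|)^\ell\theta$ in modulus.

**Bounding the remainder.** At a real point, let $X$ be a Poisson variable with mean $t=|x_U|^2$. Then $\chi=\Pr(X\le n)$ and $\partial_j\chi=-2x_j\Pr(X=n)$, so

$$|\mathcal R|\le\Pr(X>n)+Ce^{C\sqrt t}\Pr(X=n).$$

For $t\le A_0m$, we have $\Pr(X\ge n)\le e^t2^{-n}\le e^{-m}$. For all $t$, we have $\Pr(X=n)\le\min(1,2^ne^{-t/2})$, which gives $|\mathcal R|\le Ce^{C\sqrt m}$. Lemma 2 now yields

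$$\mathbb E_q|\mathcal R|\le Ce^{C\sqrt m}(3e^{-m}+C^m\theta)\le Ce^{-m/2}+C^m\theta .$$

Take $m=\max(|U|,\lfloor c'\log(1/\theta)\rfloor)$ with $c'$ small. ∎

### B.4 Local Functions Times a Plane Wave

Let $\mathcal F(U)$ be the space of bounded holomorphic functions on $\Omega_U$, with the supremum norm. Fix $\xi\in\mathbb R^d$ with $|\xi|_\infty<\rho$. For $F\in\mathcal F(U)$, let $E_\Lambda F(z)$ be the integral of $F$ against the normalized measure $\nu_{\Lambda,z,\xi}/Z$.

By Lemma 3 and successive conditioning, $E_\Lambda F\in\mathcal F(\Lambda)$ and $\|E_\Lambda F\|\le2^{|U\setminus\Lambda|}\|F\|$. By Fubini's theorem, $E_\Lambda E_{\Lambda'}=E_\Lambda$ for $\Lambda\subset\Lambda'$. Also, $E_\emptyset F=\mathbb E_p[e_\xi F]/\hat p(\xi)$.

**Proposition 1.** *For nonempty $U$ and $F\in\mathcal F(U)$,*

$$\big|\mathbb E_q[e_\xi(F-E_\emptyset F)]\big|\le C^{|U|}d^\ell\,\theta^c\,\|F\| .$$

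*Proof.* Call $F'\in\mathcal F(\Lambda\cup\{v\})$ a *centred piece* if $v\notin\Lambda$ and $E_\Lambda F'=0$. Conditioning on the coordinates of $U$ one at a time writes $F-E_\emptyset F$ as a sum of $|U|$ centred pieces. Each has at most $|U|$ variables and norm at most $2^{|U|+1}\|F\|$. It therefore suffices to treat the case where $F$ is itself a centred piece.

Take $B,\Gamma$ from (7), and set $\Lambda_j=\Lambda\cup\{u_1,\dots,u_j\}$. Then

$$F=G+\sum_{j=1}^nF_j,\qquad G=F-E_{\Lambda\cup\Gamma}F,\qquad F_j=E_{\Lambda_j}F-E_{\Lambda_{j-1}}F .$$

By the Markov property, $E_{\Lambda\cup\Gamma}F$ is the average of $F$ under the complex block density on $B$. After normalizing its size, $e_{\xi_B}G$ therefore satisfies the hypotheses of Lemma 4 with $\tau=1$. We apply that lemma with $\zeta=\xi-\xi_B$. Here $\xi_B$ is extended by zero, $\|e_{\xi_B}G\|\le C\|F\|$ and $|\zeta|\le\sqrt d$.

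Each $F_j$ is a centred piece for the pair $(\Lambda_{j-1},u_j)$. It integrates $F(z_\Lambda,\cdot)$ against the difference of two complex conditionals of $x_v$. Their real counterparts differ by at most $\Psi_{u_jv}$ in $L^1$. Lemma 3 and (6) give

$$\sum_j\|F_j\|\le\sum_j(\Psi_{u_jv}+2a_0)\|F\|\le\tfrac12\|F\| .$$

Repeat the decomposition on each $F_j$, for $m$ generations in total. Each generation adds at most $m_0$ variables to any one function and halves the total norm of the pieces. The functions $G$ thus have at most $|U|+mm_0$ variables each, and total norm at most $C\|F\|$. The remaining pieces have total norm at most $2^{-m}\|F\|$. Hence

$$|\mathbb E_q[e_\xi F]|\le\big(C^{|U|+mm_0}d^\ell\theta^c+2^{-m}\big)\|F\| .$$

Take $m=\lfloor c'\log(1/\theta)\rfloor$ with $c'$ small. ∎

### B.5 All Frequencies

**Lemma 5 (Frequencies with small entries).** *There is a constant $\rho_1\in(0,\rho)$ such that $|\hat q(\xi)-\hat p(\xi)|\le CM^C\theta^c$ for all real $\xi$ with $|\xi|_\infty\le\rho_1$.*

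*Proof.* **Monotonicity along rays.** By Lemma 3, $\hat p$ has no zeros on the complex polydisc $|\xi|_\infty<\rho$. Write $\langle f\rangle_\xi=\mathbb E_p[e_\xi f]/\hat p(\xi)$. The complex marginal of the neighbours of $j$ has norm at most $2$. By the block estimate, the complex marginal density of $x_j$ is then bounded by $Ce^{-x_j^2/2+C|x_j|}$. In particular, $\partial_j\log\hat p=\mathrm i\langle x_j\rangle_\xi$ is bounded by $C$ on the polydisc.

Let $J=\nabla^2\log\hat p$ and let $y\in\mathbb C^d$ satisfy $|y|_\infty\le1$. Cauchy's estimate bounds $(J(\xi)y)_j$ by $C$ for $|\xi|_\infty<\rho/2$. The Schwarz lemma then gives

$$\big|\big((J(\xi)-J(0))y\big)_j\big|\le C|\xi|_\infty .$$

So all absolute row sums of the symmetric matrix $J(\xi)-J(0)$ are at most $C|\xi|_\infty$. The same bound follows for its operator norm.

For a unit vector $g$, integration by parts gives $\mathrm{Cov}_p(g\cdot x,g\cdot s)=-1$ and $\mathbb E_p(g\cdot s)^2\le C$. By Cauchy–Schwarz, $J(0)=-\mathrm{Cov}_p(x)\preceq-cI$. Hence $\log|\hat p|$ is concave on the real cube $|\xi|_\infty\le\rho_1$ for a small constant $\rho_1$. Its maximum is at the origin, so

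$$|\hat p(\xi)|\le|\hat p(t\xi)|\qquad(0\le t\le1).\tag{8}$$

**The differential equation.** For $0<\epsilon\le1$, apply Proposition 1 to $F=\sin(\epsilon z_j)/\epsilon$. We have $\|F\|\le C/\epsilon$, and $|x_j-F|\le\epsilon x_j^2$ at real points. Throughout the cube,

$$\big|\mathbb E_q[e_\xi(x_j-\langle x_j\rangle_\xi)]\big|\le Cd^\ell\theta^c/\epsilon+C\epsilon M .$$

Choose $\epsilon=\theta^{c/2}$. Applying this bound at $t\xi$, multiplying by $\mathrm i\xi_j$ and summing over $j$ gives

$$\frac d{dt}\hat q(t\xi)=\hat q(t\xi)\,\frac d{dt}\log\hat p(t\xi)+\mathcal E(t),\qquad|\mathcal E(t)|\le CM^C\theta^c .$$

Since $\hat q(0)=\hat p(0)=1$,

$$\hat q(\xi)-\hat p(\xi)=\int_0^1\frac{\hat p(\xi)}{\hat p(t\xi)}\,\mathcal E(t)\,dt .$$

The claim follows from (8). ∎

**Proposition 2.** *For every $\zeta\in\mathbb R^d$, and with no restriction on $\theta$,*

$$|\hat q(\zeta)-\hat p(\zeta)|\le CM(1+|\zeta|)\,\delta^c .$$

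*Proof.* If $\theta>1$, then $M\delta^c\ge1$ for every $c\le1$, and the claim is trivial. Otherwise, put

$$U=\{j:|\zeta_j|>\rho_1\},\qquad\kappa=\sum_{j\in U}|\zeta_j|,\qquad m=1+\lfloor c'\log(1/\theta)\rfloor .$$

**Case $\kappa<m$.** Let $\xi=\zeta-\zeta_U$ and $F=e_{\zeta_U}$. Then $|U|\le m/\rho_1$ and $\|F\|\le e^m$. Moreover,

$$\hat q(\zeta)-\hat p(\zeta)=\mathbb E_q[e_\xi(F-E_\emptyset F)]+(E_\emptyset F)\big(\hat q(\xi)-\hat p(\xi)\big).$$

Proposition 1 and Lemma 5 bound this by $C^mM^C\theta^c$.

**Case $\kappa\ge m$.** The graph is $\Delta^2$-colourable. So $U$ contains pairwise nonadjacent coordinates $v_1,\dots,v_n$ with $\sum_i|\zeta_{v_i}|\ge m/\Delta^2$. A minimal such set has $n\le Cm$.

Let $\psi_i$ be the conditional expectation of $e^{\mathrm i\zeta_{v_i}x_{v_i}}$ under $p$, given the neighbours of $v_i$. By the block estimate, $\psi_i$ extends holomorphically to the strip and is bounded there by $2$.

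At real points we have two better bounds. A contour shift gives $|\psi_i|\le Ce^{-\rho|\zeta_{v_i}|/2}$. Also $|\psi_i|\le1-c$, because the conditional density is bounded below on $[-1,1]$ and $|\zeta_{v_i}|>\rho_1$. Together these give $|\psi_i|\le e^{-c|\zeta_{v_i}|}$.

Let $\zeta^{(i)}$ be $\zeta$ with the entries $v_1,\dots,v_i$ set to zero. Telescoping gives

$$e_\zeta=e_{\zeta^{(n)}}\prod_{i\le n}\psi_i+\sum_{i\le n}e_{\zeta^{(i)}}G_i,\qquad G_i=\big(e^{\mathrm i\zeta_{v_i}x_{v_i}}-\psi_i\big)\prod_{l<i}\psi_l .$$

The first term is bounded by $e^{-cm}$.

No $\psi_l$ depends on $x_{v_i}$, so $G_i$ is centred on the block $\{v_i\}$. It has at most $Cm$ variables, and it is bounded by $C^m$ on the domain of Lemma 4 with $\tau=1/(1+|\zeta|)$. Each term $e_{\zeta^{(i)}}G_i$ therefore has mean zero under $p$, and its mean under $q$ is controlled by Lemma 4. Consequently,

$$|\hat q(\zeta)-\hat p(\zeta)|\le2e^{-cm}+C^m(1+|\zeta|)^C\theta^c .$$

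For small $c'$, both cases give the bound $CM^C(1+|\zeta|)^C\delta^c$. A weighted geometric mean with the trivial bound $2$ reduces the exponents of $M$ and $1+|\zeta|$ to at most one. ∎

### B.6 Completing the Proof

**The first inequality.** Suppose that $|\hat q-\hat p|(\zeta)\le\epsilon(1+|\zeta|)$ for all $\zeta$, and that both second moments are at most $M'\ge1$. Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $T\ge1$.

Multiply $f$ by the piecewise linear cutoff that equals $1$ on $[-T,T]$ and $0$ outside $[-2T,2T]$. This changes $f(t)$ by at most $t^2/T$. The result is $3$-Lipschitz and has $L^1$ norm at most $4T^2$. Convolving it with $\mathcal N(0,T^{-2})$ changes it by at most $3/T$. The Fourier transform is then bounded by $4T^2e^{-\omega^2/(2T^2)}$. Fourier inversion along each direction gives

$$\mathrm{MSW}(q,p)\le C(M'/T+\epsilon T^4).\tag{9}$$

Insert Proposition 2, optimize $T$, and apply Lemma 1. Together with the trivial bound $\mathrm{MSW}\le C\sqrt M$, this gives $\mathrm{MSW}\le CM^2S^c$. A weighted geometric mean with the same trivial bound gives $\mathrm{MSW}\le CM\,SK_{\max}^\gamma$.

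**The second inequality.** Let $\|f\|_{\mathcal H}\le1$. Stein's identity under $p$ gives

$$\mathbb E_q\mathcal A_j[f(g\cdot x)]=(\mathbb E_q-\mathbb E_p)\big[s_jf(g\cdot x)+g_jf'(g\cdot x)\big].$$

Since $f'$ is $C$-Lipschitz, the second term contributes at most $C\,\mathrm{MSW}$.

Let $U$ consist of $j$ and its neighbours. Replacing $s_j$ by $\tilde s_j=s_je^{-|x_U|^2/T^2}$, with $T\ge1$, costs at most $CM/T$. A contour shift in these boundedly many variables gives $\|\tilde s_j\|_*\le CT^C$. Also $\int(1+|\omega|)|\hat f(\omega)|\,d\omega\le C$. The Fourier measure $\mu$ of $\tilde s_jf(g\cdot x)$ therefore satisfies $\int|\eta|\,|\mu|(d\eta)\le CT^C$.

Since $|\hat q-\hat p|(\eta)\le2|\eta|\,\mathrm{MSW}$, we get $D_{jg}\le CM/T+CT^C\,\mathrm{MSW}$. Optimizing $T$ gives $SK_{\max}\le CM^C\,\mathrm{MSW}^c$ in every basis. Take a weighted geometric mean with the trivial bound $SK_{\max}\le CdM$. The trivial bounds also allow us to decrease $\gamma$ to a common value in $(0,\frac14]$. ∎

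## C Proof of Theorem 2

Let $n=\lfloor e^{d/16}\rfloor$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ satisfy $|g\cdot g'|>\frac12$ with probability at most $2e^{-d/8}$. By a union bound, there are unit vectors $g_1,\dots,g_n$ with $|g_i\cdot g_j|\le\frac12$ for $i\ne j$.

Put $\psi_i(x)=\sin(\sqrt d\,g_i\cdot x)$. Then

$$\mathbb E_p\psi_i\psi_j=e^{-d}\sinh(d\,g_i\cdot g_j).$$

The diagonal entries are at most $\frac12$, and the others are at most $\frac12e^{-d/2}$ in modulus. So this Gram matrix has operator norm at most $1$. Applying this to each coordinate of $\Phi$ gives

$$\sum_i\|\mathbb E_p[\psi_i\Phi]\|^2\le\mathbb E_p\|\Phi\|^2 .$$

Choose the index $i$ with the smallest summand, and let $q=(1+\psi_i)p$. Since $\psi_i$ is odd, $q$ is a probability density with $\mathbb E_q|x|^2=d$. It satisfies $\|\mathbb E_q\Phi\|^2\le\mathbb E_p\|\Phi\|^2/n$, and $n\ge\frac12e^{d/16}$. Testing with the $1$-Lipschitz ridge function $\psi_i/\sqrt d$ gives $\mathrm{MSW}(q,p)\ge(1-e^{-2d})/(2\sqrt d)$. ∎

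## D Applications of maxSKSD

### D.1 Proof of Corollary 1.1

Halfspaces have VC dimension $d+1$, so the expected supremum of $|q_N-q|$ over halfspaces is at most $C\sqrt{d/N}$. On the line, the Wasserstein distance is the $L^1$ distance between distribution functions. Splitting this integral at $\pm T$ and using Chebyshev's inequality on the tails gives

$$\mathbb E\,\mathrm{MSW}(q_N,q)\le CT\sqrt{d/N}+CM(q)/T .$$

For $T=N^{1/4}$ this is at most $CM(q)N^{-1/4}$.

Note that $M(p)\le CM_0$. By Markov's inequality, under the null and under each alternative, with probability at least $1-\alpha$,

$$M(q_N)\le CM_0/\alpha,\qquad\mathrm{MSW}(q_N,q)\le CM_0N^{-1/4}/\alpha\le\varepsilon/2 .$$

On this event, Theorem 1 bounds the statistic below by $(c\varepsilon\alpha/M_0)^{1/\gamma}$ under an alternative. Under the null, it bounds the statistic above by $C(M_0/\alpha)^4N^{-\gamma/4}$. For the stated $N$, a threshold separates the two. ∎

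### D.2 Proof of Theorem 3

In the observed coordinates, (3) gives $|s(x)+x|\le C\sqrt d$ and $\|\nabla s\|_{\rm op}\le C$. Let $V_j^n$ denote the velocity in (2). It is continuously differentiable in the particles. Write $\langle\cdot\rangle_j$ for integration against $\pi_j$.

**A deterministic moment bound.** Put $m_j=\frac1N\sum_n(x_j^n)^2$ and $f_g=\frac1N\sum_nx_j^n\,k(g\cdot x^n,\cdot)$. Then $\phi_{jg}=b_g-f_g$ with $\|b_g\|_{\mathcal H}\le C\sqrt d$. Hence

$$\dot m_j=2\int\langle f_g,b_g-f_g\rangle_{\mathcal H}\,\pi_j(dg)\le Cd .$$

So the flow exists for all times, and $m_j\le CdT$ on $[0,T]$.

**Entropy dissipation.** Let $\mathcal K(t)$ be the relative entropy of the joint law of the particles with respect to $p^{\otimes N}$. By (3), $\mathcal K(0)\le CNd$. The trajectories stay in a compact set on $[0,T]$, so Liouville's formula gives

$$\mathcal K'(t)=-\mathbb E\sum_{j,n}\Big(s_j(x^n)V_j^n+\frac{\partial V_j^n}{\partial x_j^n}\Big).$$

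Fix $j$, and abbreviate $\partial_n=\partial/\partial x_j^n$. The sum over $n$ equals

$$N\langle D_{jg}^2\rangle_j+\sum_n\big\langle(\partial_n\phi_{jg})(g\cdot x^n)\big\rangle_j+\lambda\sum_n\mathrm{Cov}_{\pi_j}\big(\phi_{jg}(g\cdot x^n),\,\partial_nD_{jg}^2\big).\tag{10}$$

The last term comes from the dependence of the slices on the particles. With $y=g\cdot x^n$, we have

$$\partial_n\phi_{jg}=\frac1N\Big[\partial_js_j(x^n)\,k(y,\cdot)+g_js_j(x^n)\,\partial_1k(y,\cdot)+g_j^2\,\partial_1^2k(y,\cdot)\Big].$$

Since $\partial_1k(y,y)=0$, the second term of (10) is at most $C$ in modulus. Furthermore,

$$|\phi_{jg}(y)|\le CD_{jg},\qquad|\partial_nD_{jg}^2|\le C\,D_{jg}\,\frac{1+|s_j(x^n)|}N .$$

By the moment bound, the third term of (10) is at most $C\lambda\sqrt{dT}\,\langle D_{jg}^2\rangle_j$ in modulus. For $N\ge Cd^2$, the coefficient $C\lambda\sqrt{dT}=C\sqrt d\,N^{3/4}$ is at most $N/2$. Therefore

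$$\mathcal K'(t)\le-\frac N2\,\mathbb E\sum_j\langle D_{jg}^2\rangle_j+Cd .$$

It follows that $\mathcal K(t)\le CNd$ on $[0,T]$, and that

$$\frac1T\int_0^T\mathbb E\sum_j\langle D_{jg}^2\rangle_j\,dt\le\frac{Cd}{\sqrt N}.\tag{11}$$

The entropy inequality also gives

$$\tfrac14\,\mathbb E\sum_n|x^n|^2\le\mathcal K(t)+N\log\mathbb E_pe^{|x|^2/4},$$

so $\mathbb E\,M(q_t)\le Cd$.

**From softmax to maximum.** On the unit ball in $g$, we have $\|\phi_{jg}\|_{\mathcal H}\le C\sqrt{dT}$. The derivative of $\phi_{jg}$ in $g$ has norm at most

$$\frac CN\sum_n(1+|s_j(x^n)|)(1+|x^n|)\le Cd^{3/2}T .$$

So $g\mapsto D_{jg}^2$ is $CN^2$-Lipschitz. A spherical cap of radius $N^{-3}$ around a maximizer has $\sigma$-measure at least $(3N^3)^{-d}$. Using $\mathrm{KL}(\pi_j\|\sigma)\ge0$, we obtain

$$\langle D_{jg}^2\rangle_j\ge\frac1\lambda\log\int e^{\lambda D_{jg}^2}\,d\sigma\ge\sup_gD_{jg}^2-\frac{Cd\log N}{\sqrt N}.$$

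With (11), the time average of $\mathbb E\,SK_{\max}(q_t,p)$ is at most $Cd^2\log N/\sqrt N$.

**Conclusion.** Theorem 1 and the trivial bound $\mathrm{MSW}\le C\sqrt M$ give $\mathrm{MSW}\le CM^{3/4}SK_{\max}^{\gamma/2}$. By the Hölder and Jensen inequalities, the time average of $\mathbb E\,\mathrm{MSW}(q_t,p)$ is at most

$$Cd^{3/4}\big(d^2\log N/\sqrt N\big)^{\gamma/2}\le C\,d\,N^{-c}.\qquad∎$$

## E Proofs for the Examples

### E.1 Proof of Theorem 4

Put $\beta=w^2$ and $t=\tanh\beta$. Integrating out $x$ shows that $h$ follows the Ising model with coupling $\beta$. Given $h$, the variables $x_{uv}\sim\mathcal N(w(h_u+h_v),1)$ are independent.

**Part 1.** Summing out $h$ gives the factors $W_u=-\log\cosh(w\sum_{e\ni u}x_e)$. They satisfy Assumption 1 with $\rho_0=\pi/(4w\Delta)$. It remains to check Assumption 2. We use two results on ferromagnetic Ising models.

- Under arbitrary external fields, $\mathbb E[h_u\mid h_v=1]-\mathbb E[h_u\mid h_v=-1]$ is at most twice the zero-field correlation of $h_u$ and $h_v$ (Ding et al., 2023, Theorem 1.1).
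- That correlation is at most $\sum_\omega t^{|\omega|}$, summed over self-avoiding paths $\omega$ from $u$ to $v$ (Fisher, 1967).

Let $\Pi_{uv}$ denote this path sum in the full graph. It bounds the corresponding sum in every subgraph.

Given $x_\Lambda$, the hidden units form an Ising model on the edges outside $\Lambda$, with external fields. Changing $x_f$ for one $f\in\Lambda$ shifts the fields at both endpoints of $f$ in the same direction. By monotone coupling, the $L^1$ change in the law of $x_e$ is at most the total change in $\mathbb Eh_u$ over $u\in e$. Changing the two fields one at a time gives

$$\Psi_{fe}\le2\sum_{u\in e}\sum_{v\in f}\Pi_{uv}.$$

Hence

$$\sum_f\Psi_{fe}\le4\Delta\Big(1+\sum_{i\ge1}\Delta(\Delta-1)^{i-1}t^i\Big),$$

which is finite when $(\Delta-1)t<1$.

**Part 2.** Let the number of vertices $n$ be large and even, so that $d=\Delta n/2$. We first find $\epsilon>0$ and a $\Delta$-regular graph on which

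$$\Pr\Big(\Big|\sum_uh_u\Big|\le\epsilon n\Big)\le e^{-cn}.\tag{12}$$

For a ferromagnetic Ising model, the logarithm of the partition function $Z$ is at least the Bethe functional at any locally consistent marginals (Ruozzi, 2012). On every edge, use the marginal $\mu_m(h,h')=\frac14(1+m(h+h')+thh')$, and let $\bar\mu_m$ be its one-site marginal. On any $\Delta$-regular graph this gives $\log Z\ge n\,\mathcal B(m)$, where

$$\mathcal B(m)=\tfrac\Delta2\big(\beta t+\mathrm{Ent}(\mu_m)\big)-(\Delta-1)\,\mathrm{Ent}(\bar\mu_m)$$

and $\mathrm{Ent}$ is Shannon entropy. The function $\mathcal B$ is even, and

$$\mathcal B(0)=\log2+\tfrac\Delta2\log\cosh\beta,\qquad\mathcal B''(0)=\frac{(\Delta-1)t-1}{1+t}>0 .$$

Thus $Z\ge e^{n(\mathcal B(0)+c)}$.

Now fix $h$ with $|\sum_uh_u|\le\epsilon n$. Put the $2d$ half-edges in a uniformly random order and pair them consecutively. Their signs are distributed as independent uniform signs conditioned on their sum. The conditioning event has probability at least $e^{-C\epsilon n}/(2d+1)$. Hence

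$$\mathbb E\exp\Big(\beta\sum_{uv}h_uh_v\Big)\le(2d+1)\,e^{C\epsilon n}\cosh^d\beta .$$

The expected total weight of all such $h$ is therefore at most $(2d+1)e^{n(\mathcal B(0)+C\epsilon)}$. The pairing gives a simple graph with probability bounded away from zero (Bollobás, 1980). For small $\epsilon$, some simple graph satisfies (12).

On this graph, let $\mathcal G=\{\sum_uh_u>0\}$ and $\psi(x)=\Pr(\mathcal G\mid x)$. By symmetry and (12), $\Pr(\mathcal G)\ge\frac13$. Let $q=p\psi/\Pr(\mathcal G)$ be the law of $x$ given $\mathcal G$. Clearly $M(q)\le Cd$.

Given $h$, the sum $\sum_ex_e$ has law $\mathcal N(w\Delta\sum_uh_u,\,d)$. So the mean of $d^{-1/2}\sum_ex_e$ is zero under $p$ and at least $c\sqrt d$ under $q$. This proves the lower bound on MSW.

By (12) and a Gaussian tail bound, the sign of $\sum_ex_e$ predicts $\mathcal G$ with error at most $Ce^{-cn}$. The optimal predictor does at least as well, so $\mathbb E_p\min(\psi,1-\psi)\le Ce^{-cn}$. For $e=uv$,

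$$|\partial_e\psi|=w\,\big|\mathrm{Cov}(\mathbf 1_{\mathcal G},h_u+h_v\mid x)\big|\le4w\,\psi(1-\psi).$$

If $F=f(g\cdot x)$ with $\|f\|_{\mathcal H}\le1$, integration by parts gives

$$|\mathbb E_q\mathcal A_eF|=\frac{|\mathbb E_p[F\,\partial_e\psi]|}{\Pr(\mathcal G)}\le Ce^{-cn}.$$

Therefore $SK_{\max}(q,p)\le e^{-cd}$ in every basis once $d$ is large. ∎

### E.2 Proof of Corollary 1.2

We have $R^{-1}\le h\le R$ and $|\nabla h|\le R$. Thus the score of $p$ is at most $CR^2(\sqrt d+|x|)$ in norm, and $\mathbb E_p|x|^2\le CR^4d$. Lemma 1 gives $\delta(q,p)\le CR^2M\,SK_{\max}^{1/3}$.

Let $p_1\propto p/h$ and $q_1\propto q/h$. The identity $h^{-1}\mathcal A_j^{p_1}f=\mathcal A_j^p(f/h)$ and (4) give $\delta(q_1,p_1)\le R^2\delta(q,p)$.

The map $x\mapsto Ax$ sends $p_1$ to $p_0$. It sends $q_1$ to a distribution $q_0$ with $M(q_0)\le R^4M$. By the chain rule, $\delta(q_0,p_0)\le\sqrt d\,R^{\ell+1}\delta(q_1,p_1)$. Applying Proposition 2 to $(q_0,p_0)$ and changing variables back gives

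$$|\hat q_1-\hat p_1|(\zeta)\le\epsilon(1+|\zeta|),\qquad\epsilon=C(RM)^C\,SK_{\max}^c .$$

Integrating against the Fourier measure of $h$ gives $|(\mathbb E_{q_1}-\mathbb E_{p_1})[he_\zeta]|\le R\epsilon(1+|\zeta|)$. Now $\hat q(\zeta)=\mathbb E_{q_1}[he_\zeta]/\mathbb E_{q_1}h$, and likewise for $p$. Both denominators are at least $1/R$. Hence $|\hat q-\hat p|(\zeta)\le2R^2\epsilon(1+|\zeta|)$. Applying (9) and optimizing $T$ completes the proof. ∎
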